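# The Limits of Predicate Pruning for Structural Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how closely predicate pruning for entropy, the Gini index or squared error can match predicate pruning for accuracy. Suppose there are $N$ examples, and that the accuracy search tests at most $T$ predicates on every cost-weighted two-class version of the problem. We bound the worst-case number of tests for the other functions, leaving aside work caused by exact ties with the optimum. For entropy and the Gini index it is at most $2T$ with two classes. With a fixed number $c\ge3$ of classes it is $T^{\Theta(\log\log_T N)}$ for $\log N\le T\le\sqrt N$, and $\Theta(N^\kappa T)$ for $T\ge N^\kappa$, where $\kappa=(c-1)(c-2)/c$. For squared error it is $\Theta(NT)$ once $T$ exceeds a constant multiple of $\log N$. The lower bounds hold for infinitely many $N$, against every algorithm that learns about predicates only by testing them and from the implications between them.

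## 1 Introduction

This paper examines how far the predicate pruning results of Ng and Lloyd [9] can be extended. There are two questions.

The first concerns classification trees. Ng and Lloyd recommend accuracy with entropy as a tie-breaker, a function they call $Acc^*$, because accuracy has a simple refinement bound. Their case rests on the assumption that the standard selection functions have no efficiently computable bound, and they note that it must be reconsidered otherwise. For a fixed number of classes such bounds do exist [8, 11]. It remains to ask whether they prune as well. Section 3 shows that with two classes they essentially do. With three or more there are spaces on which no pruning mechanism for entropy or the Gini index comes close to the one for accuracy.

The second concerns regression trees, for which Ng and Lloyd compute the exact refinement bound. Section 4 gives spaces on which every weighted accuracy search needs $O(\log N)$ tests, while squared error needs $\Omega(N)$.

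Both sections also prove upper bounds that match the examples, to the precision shown in Table 1.

**Table 1.** Worst-case number of tests, ties apart, when every weighted accuracy search needs at most $T$. Here $c$ is fixed, $\kappa=(c-1)(c-2)/c$ and $C$ is a constant. The lower bounds hold for infinitely many $N$.

| Selection function | Range of $T$ | Tests | Propositions |
|---|---|---|---|
| Entropy or Gini, $c=2$ | all | at most $2T$ | 7 |
| Entropy or Gini, $c\ge3$ | $\log N\le T\le\sqrt N$ | $T^{\Theta(\log\log_TN)}$ | 8, 12 |
| Entropy or Gini, $c\ge3$ | $T\ge N^\kappa$ | $\Theta(N^\kappa T)$ | 7, 14 |
| Squared error | $T\ge C\log N$ | $\Theta(NT)$ | 15, 16 |

We count predicates tested, as the pruning experiments in [9] do. All other computation is free, so the lower bounds need no complexity assumption. Logarithms are to base 2, and implied constants may depend on $c$.

## 2 The Cost of Searching a Predicate Space

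Let $\mathcal E$ be a set of $N$ examples. As in [9], a predicate space $\mathcal S$ is a finite directed acyclic graph in which each predicate implies its parents. The *cover* $G(p)$ of a predicate $p$ is the set of examples that satisfy it, and a *test* of $p$ reveals $G(p)$. A selection function $f$ assigns a value to each subset of $\mathcal E$. We seek a predicate attaining $f^*=\max_p f(G(p))$.

**Definition 1.** The *refinement bound* of $p$ is $\max_{G\subseteq G(p)}f(G)$. We call $p$ *open* if its bound exceeds $f^*$, and *weakly open* if its bound is at least $f^*$. Let $t_f$ be the number of predicates that are roots or children of open predicates. Define $t_f^+$ in the same way from the weakly open predicates.

Both properties pass to ancestors. A top-down search that tests the children of every unpruned predicate makes at least $t_f$ tests. Once an optimal predicate is known, these tests suffice to prove it optimal. A best-first search that prunes only on strict inequality, which is the rule in [9], makes $t_f^+$ tests. Our upper bounds concern $t_f$. In our examples we charge accuracy the larger cost $t^+$.

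**Definition 2.** If $\mathcal S$ is a tree, a leaf is *exposed* if its parent is open.

A tree with $L$ exposed leaves has $t_f\ge L$. Other ways of searching cannot avoid this cost.

**Proposition 3.** *Let $\mathcal S$ be a tree with $L$ exposed leaves. Consider an algorithm that knows the examples and the graph, and may test predicates in any order. Suppose it returns an optimal predicate with probability at least $2/3$ for every assignment of covers consistent with the graph. Then its expected number of tests on $\mathcal S$ is at least $2L/3-1$.*

*Proof.* Replace the cover of an exposed leaf $q$ by a subset of its parent's cover whose value exceeds $f^*$. Then $q$ is the unique optimum. The algorithm behaves identically on the two instances until it tests $q$. On $\mathcal S$ it therefore tests or returns $q$ with probability at least $2/3$. Sum over $q$, noting that only one predicate is returned. □

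We next define the searches used for comparison.

**Definition 4.** A *weighting* $w$ assigns a real number to each example, with both signs occurring. In classification this number depends only on the class. In regression it is $y-u$, where $y$ is the example's value and $u$ is a threshold. Writing $w(G)$ for the sum over $G$, the *weighted accuracy* is
$$A_w(G)=\max\{0,\ w(\mathcal E),\ w(G),\ w(\mathcal E\setminus G)\}.$$
We write $t_w$ and $t_w^+$ for its costs.

To interpret this, label each example by the sign of its number and weight it by the absolute value. Up to an additive constant, $A_w$ is the weight classified correctly when each side of the split predicts its majority label. So these are the accuracy searches of [4, 9], run on cost-weighted two-class problems. The refinement bound of $p$ for $A_w$ is
$$\max\Big\{\max_{G\subseteq G(p)}w(G),\ \ w(\mathcal E)+\max_{G\subseteq G(p)}(-w(G))\Big\}.\tag{1}$$
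Since $A_{-w}=A_w-w(\mathcal E)$, the weightings $w$ and $-w$ give the same search.

## 3 Limits of Pruning for Classification-Tree Learning

We begin with the geometry of the problem, then prove two upper bounds, and then construct the spaces that match them.

Suppose there are $c\ge2$ non-empty classes, with sizes $n=(n_1,\dots,n_c)$. Let $x(p)$ be the vector of class counts of $G(p)$, and write $|x|=\sum_ix_i$. The impurities for entropy and the Gini index are, respectively,
$$\Phi(x)=|x|\ln|x|-\sum_ix_i\ln x_i,\qquad\Phi(x)=|x|-\frac{\sum_ix_i^2}{|x|},$$
with $\Phi(0)=0$. Throughout this section $f$ is the gain for either of them:
$$f(x)=\Phi(n)-\Phi(x)-\Phi(n-x).$$
Both impurities are continuous, concave and homogeneous of degree one. Hence $f$ is convex on the box $[0,n]$, and $f(x)=f(n-x)\ge f(0)=0$.

A weighting is now a vector $w\in\mathbb R^c$. For both $f$ and $A_w$, the refinement bound of $p$ is the maximum over the box $[0,x(p)]$, and it is attained at a vertex.

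The following example shows why the comparison must allow more than the unweighted search.

**Example 5.** Let $n=(50,50)$, and let the root have two children $p,q$ with counts $(40,10)$ and $(29,29)$. Give $q$ any number of children with empty covers. For $w=(1,-1)$ the optimum is 30 and the bound of $q$ is 29, so $q$ is pruned. For the Gini index the optimum is 18, while $f(29,0)>20$, so $q$ is open. Thus $t_f/t_w$ is unbounded. However, $q$ is open for $w=(1,-2)$, where the optimum is 20 and its bound is 29. ◀

Let $R$ be the convex hull of $0$, $n$ and all the points $x(p)$ and $n-x(p)$. Then $f\le f^*$ on $R$, and $A_w^*=\max_{y\in R}w\cdot y$. A *face* of $[0,n]$ is obtained by fixing some coordinates, possibly none, at $0$ or $n_i$.

**Proposition 6.** *Let $F$ be a face of $[0,n]$ and $L$ an affine function with $L\le0$ on $R\cap F$. There is a weighting $w$ such that $p$ is open for $A_w$ whenever $[0,x(p)]$ contains a point $x\in F$ with $L(x)>0$.*

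*Proof.* Add up $x_i$ over the coordinates fixed at 0 and $n_i-x_i$ over those fixed at $n_i$. The sum $\Delta(x)$ vanishes on $F$ and is at least 1 at the other integer points of $[0,n]$. For large $\lambda$ we therefore have $L-\lambda\Delta\le0$ on $R$. Let $w$ be the linear part of $L-\lambda\Delta$.

Any $x\in F$ with $L(x)>0$ satisfies $w\cdot x>\max_{y\in R}w\cdot y$. In particular $w\cdot x>0$ and $w\cdot(n-x)<0$, so $w$ has entries of both signs. It follows that $w$ is a weighting and $A_w(x)>A_w^*$. If there is no such $x$, any weighting will do. □

We use the following extension of a theorem of Andrews [1], proved by Bárány and Larman [3]. A full-dimensional polytope in $\mathbb R^e$, $e\ge2$, with integer vertices and volume $V$ has $O(V^{(e-1)/(e+1)})$ facets, where the constant depends only on $e$.

**Proposition 7.** *Suppose $t_w\le T$ for every weighting. Then $t_f=O(N^\kappa T)$. If $c=2$, then $t_f\le2T$.*

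*Proof.* If $p$ is open for $f$, some vertex $v$ of $[0,x(p)]$ has $f(v)>f^*$. Then $v\notin R$, so $v\ne x(p)$. Hence $v$ lies in one of the faces $F_i=\{x_i=0\}$.

The polytope $R\cap F_i$ has integer vertices and some dimension $e\le c-1$. If $e\ge2$, it projects injectively onto $e$ of the coordinates, and the image has volume at most $N^e$. It therefore has $O(N^{e(e-1)/(e+1)})=O(N^\kappa)$ facets. So for every $e$ it is described by $O(N^\kappa)$ inequalities, counting those for its affine hull. The point $v$ violates one of them.

Apply Proposition 6 to each of these inequalities. We obtain $O(N^\kappa)$ weightings such that every predicate open for $f$ is open for one of them. This proves the first claim. If $c=2$, each $R\cap F_i$ is an initial segment of an axis, and one inequality per face suffices. □

Much more can be said when $T$ is small. If the bound of a predicate exceeds $f^*$ by $\eta$, then, after suitable scaling, its refinements with value above $f^*$ lie within $O(\eta)$ of a corner of its box. There a tangent plane approximates $f$ to within $O(\eta^2)$. A few accuracy searches therefore suffice to square the excess that remains to be explored.

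**Proposition 8.** *Suppose $t_w\le T$ for every weighting, where $T\ge2$ is an integer. Then*
$$t_f\le(\log N)^c\;T^{O(\log(2+\log_TN))}.$$

*Proof.* We first cover the integer points of $[0,n]$ by cells on which the curvature of $f$ is controlled.

For an integer $v_i\in[0,n_i]$ put $s_i=\min\{v_i,n_i-v_i\}$. Choose $O(\log N)$ values $v_i$ so that every integer in $[0,n_i]$ is within $s_i/4$ of one of them. To do so, iterate $v\mapsto v+\lfloor v/4\rfloor+1$ from 0 up to $n_i/2$, and reflect. Each of the $O((\log N)^c)$ resulting vectors $v$ defines a cell
$$D=\prod_i\,[v_i-s_i/2,\ v_i+s_i/2].$$
For a predicate with $x_i(p)\ge v_i-s_i/4$ for all $i$, put
$$Q(p)=D\cap[0,x(p)],\qquad e(p)=\max_{Q(p)}f-f^*.$$
Call such a predicate *live* in $D$ if $e(p)>0$. Every open predicate is live in some cell. The ancestors of a live predicate are live, and their values of $e$ are at least as large. It suffices to fix a cell and bound the number of children of live predicates.

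Let $J=\{i:s_i>0\}$, and let $F$ be the face on which $x_i=v_i$ for $i\notin J$. If $J$ is empty, Proposition 6 with the constant function $f(v)-f^*$ handles all live predicates at once. So assume $J\neq\emptyset$. For entropy and the Gini index respectively, $-\partial_i^2\Phi(x)$ equals
$$\frac{\sum_{j\ne i}x_j}{x_i|x|},\qquad\frac{2\big(\sum_{j\ne i}x_j\big)^2+2\sum_{j\ne i}x_j^2}{|x|^3}.$$
For $i\in J$, the number $\mu_i=\partial_i^2f(v)$ therefore lies in $[N^{-3},8]$. On $D$, each coordinate of $x$ and of $n-x$ is within a factor 2 of its value at $v$. Hence
$$\mu_i/32\le\partial_i^2f\le32\mu_i\quad\text{on }D.$$

We draw two consequences. For $y\in D$, let $L_y$ be the affine function tangent at $y$ to the restriction of $f-f^*$ to $F$. By convexity, $L_y\le0$ on $R\cap F$. As a quadratic form, a positive semidefinite matrix of order at most $c$ is at most $c$ times its diagonal. Taylor's theorem thus gives
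$$L_y(x)\ge f(x)-f^*-16c\sum_{i\in J}\mu_i(x_i-y_i)^2\qquad(x\in D).\tag{2}$$

For the second consequence, let $p$ be live with $e(p)\le\eta$, and let $x\in Q(p)$ satisfy $f(x)>f^*$. For $i\in J$, let $\alpha,\beta$ be the distances from $x$ to the two ends of $Q(p)$ in direction $i$. Then $\alpha+\beta\ge s_i/4$, and the lower bound on $\partial_i^2f$ gives
$$f^*<f(x)\le f^*+\eta-\mu_i\alpha\beta/64.$$
So there is a vertex of $Q(p)$ from which $x$ differs, in each coordinate $i\in J$, by at most
$$\delta_i=\min\{s_i,\ 512\eta/(\mu_is_i)\}.\tag{3}$$
Put $\rho_i=\mu_is_i^2$ and $\psi(\eta)=\max_{i\in J}\min\{\rho_i,\eta^2/\rho_i\}$. Then $\mu_i\delta_i^2\le512^2\psi(\eta)$ and $\psi(\eta)\le\eta$.

Now set $\eta_0=cN$ and $\eta_{k+1}=\psi(\eta_k)/T$. Let $P_k$ consist of the roots and the children of live predicates with $e>\eta_k$. Since $f\le cN$, the set $P_0$ contains only roots, and $|P_0|\le T$. Every live $q$ with $e(q)\le\eta_k$ equals or descends from a live $p\in P_k$ with $e(p)\le\eta_k$. To see this, take the first predicate with $e\le\eta_k$ on a path from a root to $q$.

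For each such $p$, consider the at most $2^c$ corner boxes of $Q(p)$ given by (3) with $\eta=\eta_k$. Cut each side into $2048cT$ equal parts, and choose a point $y$ in every piece. A maximizer $x$ of $f$ on $Q(q)\subseteq Q(p)$ lies in some piece, and (2) gives
$$L_y(x)\ge e(q)-\psi(\eta_k)/T^2\ge e(q)-\eta_{k+1}.$$
By Proposition 6, every live $q$ with $\eta_{k+1}<e(q)\le\eta_k$ is open for one of $|P_k|(4096cT)^c$ weightings. Each weighting accounts for at most $T$ children. Thus $|P_{k+1}|\le|P_k|\,T^{O(1)}$.

Stop when $\eta_k<N^{-3}/1024$, so that every $\delta_i<1/2$. The vertices of all the boxes $Q(\cdot)$ have coordinates in $\frac12\mathbb Z$. For each remaining live $q$, a maximizing vertex $x$ of $Q(q)$ is therefore a vertex of the corresponding $Q(p)$, and $L_x(x)=e(q)>0$. So $2^c|P_k|$ further weightings handle all the remaining live predicates.

It remains to count the steps. The numbers $\rho_i$ divide $(0,\infty)$ into at most $c+1$ intervals $(\rho',\rho]$, where $\rho'=0$ and $\rho=\infty$ are allowed. On such an interval $\psi(\eta)=\max\{\rho',\eta^2/\rho\}$. If $\eta_k$ and $\eta_{k+1}$ both lie in it, then $\rho$ is finite and
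$$\eta_{k+1}/\rho=(\eta_k/\rho)^2/T.$$
After $j$ steps within one interval we thus have $\eta\le\rho\,T^{1-2^j}\le8N^2T^{1-2^j}$. The decreasing sequence $(\eta_k)$ therefore spends $O(\log(2+\log_TN))$ steps in each interval before we stop. □

We turn to the lower bounds, and assume $c\ge3$ for the rest of the section. Let $g$ be the gain for class sizes $\pi=(1,\dots,1,P)$, where $P$ is a positive integer. Put $z=(\frac12,\dots,\frac12,0)$ and $\theta=g(z)$. We write $\mathbf e_c$ for the last unit vector.

**Proposition 9.** *There are $P$ and $\tau\in(0,P/2)$ such that $g<\theta$ at every vertex of $[0,z+\tau\mathbf e_c]$ other than $z$. Near $z$, the restriction of $g$ to the hyperplane $x_c=0$ is smooth, with positive partial derivatives and a positive definite Hessian.*

*Proof.* Consider a vertex of $[0,z]$ with $j\ge1$ non-zero coordinates. As $P\to\infty$, its entropy gain is $\frac j2\ln P+O(1)$, and its Gini gain tends to $(j+1)/2$. Also $g(0)=0$. So for large $P$, the point $z$ is the unique best vertex of $[0,z]$.

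For small $\tau$, the other vertices keep gain below $\theta$ when $\tau\mathbf e_c$ is added to them. Moreover $g(z+\tau\mathbf e_c)<\theta$ by convexity, since $g(z+\frac P2\mathbf e_c)=g(\pi/2)=0$.

The partial derivatives of the restriction at $z$ are equal by symmetry. They are positive because $g$ is convex and $g(0)<g(z)$. At a positive vector $x$, the second derivative of $-\Phi$ in direction $\xi$ is
$$\sum_i\frac{(\xi_i-\lambda x_i)^2}{x_i}\quad\text{or}\quad\frac2{|x|}\sum_i(\xi_i-\lambda x_i)^2,\qquad\text{where }\lambda=\frac{\sum_i\xi_i}{|x|}.$$
This vanishes only if $\xi$ is parallel to $x$. At $x=\pi-z$ it is therefore positive for every non-zero $\xi$ with $\xi_c=0$. The other non-constant term of $g$ is convex, so the Hessian is positive definite. □

Fix such $P$ and $\tau$. Choose $\zeta\in(0,1)$ so that $g((1+\zeta)v)<\theta$ at every vertex $v\ne z$ of $[0,z+\tau\mathbf e_c]$. Let $U$ be a closed ball about $z$ in the hyperplane $x_c=0$, of radius less than $\zeta/4$. Take it small enough that the derivative conditions of Proposition 9 hold on $U$, and that $g(y+\tau\mathbf e_c)<\theta$ for $y\in U$.

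We use class sizes $n=m\pi$ with $m$ a large even integer, so that $f(x)=m\,g(x/m)$. We call the resulting sizes $N=m(c-1+P)$ *admissible*. A predicate with counts $x$ will cover the first $x_i$ examples of each class $i$. Coordinatewise order then gives implication. The root always covers $\mathcal E$.

**Definition 10.** The *guards* are the predicates with counts $\lfloor m(1+\zeta)v\rfloor$, one for each vertex $v\notin\{0,z\}$ of $[0,z+\tau\mathbf e_c]$. For an integer point $a\in mU$, the *gate at $a$* is the predicate with counts $a+\lfloor m\tau\rfloor\mathbf e_c$.

For large $m$, all guards and gates have gain less than $m\theta$.

**Proposition 11.** *Suppose $\mathcal S$ contains the guards, and the gate at $a$ is weakly open for $A_w$. Then, after replacing $w$ by $-w$ if necessary, $w_1,\dots,w_{c-1}>0$ and $w\cdot a\ge w\cdot x(q)$ for every $q\in\mathcal S$.*

*Proof.* By (1), we can choose the sign so that the maximum of $w\cdot x$ on the gate's box is at least $A_w^*$. It is then at least every $w\cdot x(q)$. The maximum is attained at the vertex whose support is the non-empty set $\{i:w_i>0\}$. If this vertex were not $a$, some guard would have the same support and strictly larger coordinates on it. That guard would give a larger value of $w\cdot x$, a contradiction. □

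Only one of $\pm w$ has a positive first entry, so the same sign serves for all gates. Our first construction reverses the squaring argument of Proposition 8.

**Proposition 12.** *For each $c\ge3$ there is a constant $C$ with the following property. For all integers $b\ge2$ and $k\ge1$, and every admissible $N\ge(Cb)^{2^k}$, there is a tree $\mathcal S$ with at least $b^k$ leaves exposed for $f$, and with $t_w^+\le2^c+3bk$ for every weighting.*

*Proof.* We work in the plane on which $x_c=0$ and $x_i=\frac12$ for $2<i<c$, and in its dilation by $m$. Points are named by their first two coordinates.

By Proposition 9, the level curve $g=\theta$ near $z$ is a smooth graph $x_2=\varphi(x_1)$ with $\varphi'<0$ and $\varphi''<0$. Choose a closed interval $I_1$, of length $\ell_1\in(0,1]$, such that $I_1\times\varphi(I_1)$ lies in the interior of $U$.

There is a constant $\varepsilon\in(0,1)$ for which the following holds. Take points of the curve over $I_1$ with abscissae spaced $\Delta$ apart, and move each by at most $3\varepsilon\Delta^2$. Then the abscissae still increase, and the slopes of successive chords strictly decrease. Indeed, successive slopes originally differ by $\Omega(\Delta)$, and the move changes each by $O(\varepsilon\Delta)$.

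To an interval $[s,s+\ell]\subseteq I_1$ we associate the gate at
$$a=(\lceil m(s+\ell)\rceil,\ \lceil m\varphi(s)\rceil).$$
Since $g$ increases in both coordinates, $f(a)>m\theta$.

The children of the root are the guards and the gate of $I_1$, which has level 1. Consider a gate of level $i<k$, with interval $[s,s+\ell_i]$. Put
$$\Delta=\ell_i/(2b),\qquad\ell_{i+1}=\varepsilon\Delta^2,\qquad s_j=s+j\Delta\quad(0\le j\le2b).$$
This gate has $2b+1$ children:

1. for odd $j$, the gate of $[s_j,s_j+\ell_{i+1}]$, which has level $i+1$;
2. for even $j$, a leaf with counts $(\lfloor ms_j\rfloor,\lfloor m\varphi(s_j)\rfloor)$.

Each gate of level $k$ has $b$ leaves with empty covers. The intervals are nested and $\varphi$ decreases, so every child implies its parent.

Every predicate has gain at most $m\theta$. Hence every gate is open for $f$, and the $b^k$ empty leaves are exposed.

With $B=4b^2/\varepsilon$ we have $B/\ell_{i+1}=(B/\ell_i)^2$, so $1/\ell_k\le(B/\ell_1)^{2^{k-1}}$. For large $C$, the hypothesis on $N$ therefore gives $1/m\le\ell_k$. Now take the $2b+1$ points that define the children of a gate of level $i<k$. After division by $m$, they lie within $3\ell_{i+1}=3\varepsilon\Delta^2$ of the points $(s_j,\varphi(s_j))$. So they form a chain with strictly decreasing slopes.

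Fix a weighting, and suppose the child gate with index $j$ is weakly open. By Proposition 11 we may take $w_2>0$, and the point of this child scores at least as much under $w$ as its two neighbours in the chain. Thus $-w_1/w_2$ lies between the slopes of the two adjacent chords. This can hold for only one odd $j$.

The weakly open gates therefore form a path, and $t_w^+\le2^c+k(2b+1)$. □

For $\log N\le T\le\sqrt N$, take $k=\lfloor\log\log_TN\rfloor$ and $b=\lfloor T/(C'k)\rfloor$, with $C'=\max\{C,4\}$. For large admissible $N$ we have $(Cb)^{2^k}\le N$, $2^c+3bk\le T$ and $b\ge T^{1/3}$. This gives at least $T^{k/3}$ exposed leaves. Together with Proposition 8, it proves the second row of Table 1. In particular, no polynomial in $T$ and $\log N$ bounds the cost of the search for $f$.

For large $T$ we want as many gates as possible, no two of them weakly open for the same weighting. We use the flatness theorem (see [7]). For every $d$ there is $\omega$ such that any convex body $Z\subset\mathbb R^d$ without integer points satisfies $\max_Z k\cdot x-\min_Z k\cdot x\le\omega$ for some non-zero $k\in\mathbb Z^d$. Put $d=c-1$, identify the hyperplane $x_c=0$ with $\mathbb R^d$, and note that $\kappa=d(d-1)/(d+1)$.

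**Proposition 13.** *For large $m$ there are $K=\Omega(m^\kappa)$ integer points $a_j\in mU$, and sets $B_j$ of at most $2d$ integer points of $mU$, such that*

1. *$f(b)<m\theta<f(a_j)$ for all $j$ and all $b\in B_j$; and*
2. *for each non-zero $w\in\mathbb R^d$, at most one $j$ satisfies $w\cdot a_j\ge\max_{b\in B_j}w\cdot b$.*

*Proof.* Let $H$ be the Hessian of $g$ at $z$. A vector $\xi$ in the kernel of the derivative of $x\mapsto(\nabla g/\|\nabla g\|,\,g)$ at $z$ is orthogonal to $\nabla g$, and $H\xi$ is parallel to $\nabla g$. Then $\xi\cdot H\xi=0$, so $\xi=0$.

By the inverse function theorem there is a non-empty open set $\Gamma$ of unit vectors with the following property. For each $\nu\in\Gamma$, some point $z_\nu$ within half the radius of $U$ from $z$ has $g(z_\nu)=\theta$ and gradient in direction $\nu$. Let $\lambda>0$ be a lower bound for $\|\nabla g\|$ on $U$, and let $\Lambda$ be an upper bound for the norm of the Hessian there.

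Put $r=m^{1/(d+1)}$ and $h=Cr^2/m$, where $C$ is a large constant. Then $hr^{d-1}=C$, and $h\le1\le r$ for large $m$. Writing $\xi^\perp$ for the component of $\xi$ orthogonal to $\nu$, define
$$Z_\nu=\{\xi:\ |\nu\cdot\xi|\le h,\ \|\xi^\perp\|\le r\}.$$
Call $\nu$ *bad* if $h|k\cdot\nu|+r\|k^\perp\|\le\omega$ for some non-zero $k\in\mathbb Z^d$, and *good* otherwise. If $\nu$ is good, the flatness theorem shows that every translate of $Z_\nu$ contains an integer point.

A vector $k$ that makes $\nu$ bad has $\|k\|\le\omega/h$, and the sine of its angle with $\nu$ is at most $\omega/(r\|k\|)$. The bad directions therefore have spherical measure
$$O\Big(\sum_{0<\|k\|\le\omega/h}(r\|k\|)^{1-d}\Big)=O\Big(\frac1{hr^{d-1}}\Big)=O(1/C).$$
Choose $C$ so that at least half of $\Gamma$ is good. Take a maximal set of good directions in $\Gamma$ whose pairwise angles exceed $12h/r$. Caps of that radius about them cover the good part of $\Gamma$, so there are $\Omega((r/h)^{d-1})=\Omega(m^\kappa)$ of them.

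For each chosen $\nu$, let $u_1,\dots,u_{d-1}$ be an orthonormal basis of $\nu^\perp$. Pick integer points
$$a\in mz_\nu+2h\nu+Z_\nu,\qquad b_i^\pm\in mz_\nu-2h\nu\pm3\sqrt d\,r\,u_i+Z_\nu.$$
For large $m$ they lie in $mU$. We take $a$ as one of the $a_j$, and the points $b_i^\pm$ as its set $B_j$.

Convexity gives $g(a/m)\ge\theta+\lambda h/m$. Each $b=b_i^\pm$ is within $(3\sqrt d+4)r$ of $mz_\nu$, so
$$g(b/m)\le\theta-\frac{\lambda h}m+\frac{\Lambda(3\sqrt d+4)^2r^2}{2m^2}.$$
Since $h/m=Cr^2/m^2$, this is less than $\theta$ for large $C$. This proves part 1.

Now suppose $w\ne0$ and $w\cdot a\ge w\cdot b_i^\pm$ for every $i$ and both signs. Choose $i$ and the sign so that $\pm w\cdot u_i\ge\|w^\perp\|/\sqrt d$. We can write
$$b_i^\pm-a=-\eta\nu\pm3\sqrt d\,r\,u_i+\xi,$$
where $2h\le\eta\le6h$, $\xi\perp\nu$ and $\|\xi\|\le2r$. Taking the inner product with $w$ gives $\eta\,(w\cdot\nu)\ge r\|w^\perp\|$. So $w\cdot\nu>0$, and the angle between $w$ and $\nu$ is at most $6h/r$. This holds for at most one chosen $\nu$, which proves part 2. □

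**Proposition 14.** *Let $c\ge3$. For every large admissible $N$ and every $T\ge N^\kappa$, there is a tree $\mathcal S$ with $\Omega(N^\kappa T)$ leaves exposed for $f$, and with $t_w^+\le T$ for every weighting.*

*Proof.* Take the points of Proposition 13. Discard indices if necessary, so that $2^c+(2d+1)K\le N^\kappa/2$ while $K=\Omega(N^\kappa)$. The children of the root are the guards, a leaf for each point of each $B_j$, and the gates at the $a_j$. Each gate has $\lfloor T/2\rfloor$ leaves with empty covers.

All predicates have gain below $m\theta$, so every gate is open for $f$. By Proposition 11 and part 2 of Proposition 13, at most one gate is weakly open for any given weighting. Hence $t_w^+\le T$. □

These spaces are also easy for the $c$-class accuracy of [9]. The number of examples it classifies correctly is the maximum of $n_i+A_w$ over pairs of classes $i<j$, where $w=\mathbf e_j-\mathbf e_i$. A predicate that is weakly open for this maximum is weakly open for a term attaining its bound. So if every $t_w^+\le T$, best-first search finds all the most accurate predicates with at most $\binom c2T$ tests, and $Acc^*$ then chooses among them. By Proposition 3, the advantage of $Acc^*$ on these spaces survives any improvement in pruning for entropy or the Gini index.

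## 4 Limits of Pruning for Regression-Tree Learning

Assume that the regression values are not all equal, and shift them to have mean zero. If $G$ has $k$ examples, with $0<k<N$, and their values sum to $s$, then splitting off $G$ reduces the squared error by
$$f(G)=\frac{Ns^2}{k(N-k)}.$$
Put $f(\emptyset)=f(\mathcal E)=0$. The refinement bound for this $f$ is the total squared error minus the bound $C_{\mathcal P}$ of [9].

**Proposition 15.** *For squared error, if $t_w\le T$ for every weighting, then $t_f\le NT$.*

*Proof.* Let $R$ be the convex hull of the points $(k,s)$ belonging to $\emptyset$, $\mathcal E$, the covers and their complements. It lies in the convex set $\{(k,s):0\le k\le N,\ Ns^2\le f^*k(N-k)\}$, and it is symmetric under $(k,s)\mapsto(N-k,-s)$. Its vertices have integer abscissae, so its upper boundary has at most $N$ edges.

If $p$ is open, some $G\subseteq G(p)$ has its point outside $R$. Either $G$ or its complement, say $H$, then lies strictly above an upper edge. Let $u$ be the slope of that edge, and put $w=y-u$. We have $w(H)>\max_R(s-uk)$. In particular $w(H)>\max\{0,w(\mathcal E)\}$, so both signs occur. Thus $w$ is a weighting, and $p$ is open for $A_w$. At most $N$ weightings arise in this way. □

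The next result shows that Proposition 8 has no counterpart in regression. The full factor $N$ appears already when $T$ is logarithmic.

**Proposition 16.** *Let $K$ be a power of two, $N=200K$, and $M$ a positive integer. There are $N$ regression examples and a tree $\mathcal S$ with at least $KM$ leaves exposed for squared error, and with $t_w^+=O(\log N+M)$ for every weighting.*

*Proof.* Put $\sigma(k)=\sqrt{k(N-k)}$, so that a set of $k$ examples with sum $\sigma(k)$ has gain $N$. For $K<k\le2K$, put $\gamma_k=\sigma(k)-\sigma(k-1)>0$. The function $-\sigma''(k)=\frac{N^2}4(k(N-k))^{-3/2}$ varies by a factor less than 3 on $[K,2K]$. If $\delta$ is its minimum there, then
$$\delta\le\gamma_k-\gamma_{k+1}\le3\delta\qquad(K<k<2K).\tag{4}$$
Choose $\varepsilon>0$ so that $2\varepsilon<\delta$, $3K\varepsilon\le\sigma(K)$ and $\gamma_{K+1}+2\varepsilon<\sigma(K)/K$. The last condition can be met because $\sigma$ is strictly concave. The examples are as follows:

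1. a set $X$ of $K$ examples with value $(\sigma(K)-\varepsilon)/K$;
2. a set $X'$ of $K$ examples with value $\sigma(K)/K$;
3. for each $K<k\le2K$, examples $e_k,e_k',e_k''$ with values $\gamma_k,\ \gamma_k+\varepsilon,\ \gamma_k+2\varepsilon$;
4. a set $Z$ of $100K$ examples with value 0;
5. a set $Y$ of $95K$ examples, with the common negative value that makes the mean zero.

The positive values sum to at most $3\sigma(2K)<60K$.

Form the complete binary tree of intervals obtained by repeatedly halving $\{K+1,\dots,2K\}$. The predicate of an interval $I=[i,j]$ has cover
$$G_I=Z\cup X\cup\{e_k:K<k<j\}\cup\{e_k',e_k'':k\in I\}.$$
Below the singleton interval $[j,j]$ place $M$ leaves with empty covers, and one leaf with cover
$$H_j=X\cup\{e_k:K<k<j\}\cup\{e_j'\}.$$
Finally add a root covering $\mathcal E$. Its children are the largest interval and two leaves with covers $X'$ and $Y$. Every child implies its parent.

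The set $H_j$ has size $j$ and sum $\sigma(j)$, so its gain is $N$. The gain of $X'$ is also $N$. The sets $Y$ and $G_I$ have sizes between $95K$ and $105K$, and sums of absolute value below $60K$, so their gains are smaller. Hence $f^*=N$. Replacing $e_j'$ by $e_j''$ in $H_j$ gives a subset of $G_{[j,j]}$ with gain above $N$. All $KM$ empty leaves are therefore exposed.

Now fix a weighting $w=y-u$, and write $a_+=\max\{a,0\}$. There are two cases.

If $u\le0$, the split by $Y$ is perfect, and $A_w^*=\sum_{\mathcal E}(y-u)_+$. For an interval predicate, the first term of (1) is smaller than this because $G_I$ misses $X'$. The second term equals $w(\mathcal E)$, which is also smaller. So no interval is weakly open.

If $u>0$, the second term of (1) is at most $-uN+u|G_I|<0$, and only the first term matters. The covers $X'$ and $H_k$ give
$$A_w^*\ge\max_{K\le k\le2K}(\sigma(k)-uk)=\sigma(K)-uK+\sum_{K<k\le2K}(\gamma_k-u)_+.$$
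Since $w$ takes a positive value, $u<\sigma(K)/K$. So $X$ contributes strictly less than $\sigma(K)-uK$ to $\sum_{G_I}(y-u)_+$. If $I=[i,j]$ is weakly open, it follows that
$$2\sum_{k\in I}(\gamma_k+2\varepsilon-u)_+>\sum_{j\le k\le2K}(\gamma_k-u)_+.\tag{5}$$

Let $\ell=|I|$. Let $r$ be the largest index with $\gamma_r>u$, or $r=K$ if there is none. The left side of (5) is positive, so (4) gives $i\le r+1$.

We claim that also $j>r-17\ell$. Otherwise $a=\gamma_{j+6\ell}-u$ is at least $11\ell\delta$, by (4). The right side of (5) is then at least $6\ell a$. The left side is at most $2\ell(a+21\ell\delta)\le6\ell a$, a contradiction.

Thus every weakly open interval of length $\ell$ meets $(r-17\ell,\ r+1]$. There are at most 19 such intervals on each level, and $t_w^+=O(\log N+M)$ follows. □

Taking $M=1$ gives $O(\log N)$ tests for every weighted accuracy, against $\Omega(N)$ for squared error. Taking $M$ to be a small multiple of $T$ gives the last row of Table 1. By Proposition 3, no replacement for $C_{\mathcal P}$ and no change of search order can lower these costs by more than a constant factor.

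## 5 Related Work and Conclusion

The refinement bound for accuracy is due to Bowers, Giraud-Carrier and Lloyd [4], and the one for squared error to Ng and Lloyd [9]. Morishita and Sese [8] used convexity to bound selection functions at the corners of a box. Nijssen and Kok [11] studied the multi-class case and related such bounds to frequency constraints; the two-class part of Proposition 7 is close to their observations.

It is well known that a convex selection function is optimized at a vertex of the ROC convex hull [10]. This underlies the methods of [2, 5], which find that vertex by repeated linear optimization. Pachter and Sturmfels [12] used Andrews' theorem to count the optima of linear objectives with varying parameters. Our Proposition 7 counts the predicates left by pruning instead. Only the coordinate faces of the hull matter for this, which lowers the dimension by one.

Proposition 13 borrows two ideas. The use of the flatness theorem to find integer points near a curved surface follows Bárány and Larman [3]. The use of points that no single inequality can cut off together follows the hiding sets of Kaibel and Weltge [6]. We know of no earlier counterpart of the separations in Propositions 12, 14 and 16, or of the bound in Proposition 8.

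For three or more classes, the pruning advantage that Ng and Lloyd attribute to accuracy is therefore real in the worst case, and it does not depend on their working assumption. Table 1 gives its size relative to weighted accuracy. Our spaces are built for the purpose, and we make no claim about typical data. The best constant in the exponent $\Theta(\log\log_TN)$ remains open.
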